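\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\aT}{\mathsf{T}}
\newcommand{\Lang}{\mathcal{L}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\dia}[1]{\langle #1\rangle}

\title{Open-Universe Causal Models without a Temporal Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ibeling and Icard showed that computable structural equation models and simulation programs over infinitely many variables are equivalent, provided that causal influence follows a fixed time order and no intervention causes a crash. We remove both provisos and determine exactly which models of each kind have a counterpart of the other kind. A program that never crashes has one if and only if it satisfies composition and reversibility for finite interventions. A system of equations has one if and only if each value is forced by finitely many of the equations, and these can be found effectively. Having a unique computable solution under every computable intervention is not enough, even for acyclic binary equations. We also prove a probabilistic version and axiomatize the models that may crash.
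\end{abstract}

\section{Introduction}

A causal model can be written as a system of equations, or as a program that generates the values of its variables. Both forms say what would happen under an intervention. In the first we replace some equations and solve again \citep{Pearl2009}; in the second we hold some variables fixed and run again. The two procedures obey different laws \citep{II2018}, so a program need not admit a reading as a system of equations.

\citet[Thm.~1]{II2019} identified conditions under which the two forms agree in an \emph{open universe}, that is, with infinitely many variables. Their central assumption is that each variable carries a time in $\mathbb N$, computable in advance, and influences only variables with later times. They also assume that every computable intervention has a solution.

These assumptions exclude ordinary generative models. In a program with branches, the order in which two variables are sampled may depend on a third, and then each can influence the other \citep{Milch}. A program with an unbounded search may never finish under some interventions. A process with an infinite past has no first time at all. Our aim is to find out what remains of the equivalence when neither assumption is made.

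Our main result (Thm.~\ref{main}) gives necessary and sufficient conditions in both directions. For programs that never crash the condition is simple. Such a program is equivalent to a computable system of equations exactly when it satisfies the axioms of composition and reversibility of \citet{GP}, and only finite interventions need to be checked. For programs that may crash, the two axioms are needed for infinite interventions too, together with one limit condition. On the side of equations, the time map is replaced by what we call a \emph{horizon}: a procedure that finds, for each intervention and variable, finitely many equations that force the value of that variable.

We then ask whether a horizon is implied by unique solvability. For everywhere-defined equations over a finite alphabet it is, if uniqueness holds among all valuations (Thm.~\ref{finite}). It is not if uniqueness holds only among computable valuations, which are the ones considered in the original setting. We give an acyclic binary counterexample in which each variable has finitely many parents (Thm.~\ref{counter}).

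Next we treat probabilistic programs that are only assumed to work almost surely under finite interventions. Over a finite alphabet, the same two axioms characterize those that are structural causal models with measurable equations (Thm.~\ref{prob}). Finally we axiomatize the new classes, as well as the class of monotone programs that may crash, which Ibeling and Icard left open (Thm.~\ref{complete}).

\section{Two Classes of Models}

Fix variables $\chi=\{X_0,X_1,\dots\}$ and an alphabet $\Sigma$, which is either $\{0,\dots,k\}$ with $k\ge1$ or $\mathbb N$. Let $V_n=\{X_0,\dots,X_{n-1}\}$. A \emph{valuation} is a function $v:\chi\to\Sigma$. It is \emph{finitely supported} if it has finitely many nonzero values.

An \emph{intervention} is a partial function $i:\chi\to\Sigma$. We write $X\in i$ for $X\in\dom(i)$, and otherwise call $X$ \emph{free} in $i$. As an oracle, $i$ either returns $i(X)$ or reports that $X$ is free, and $i$ is \emph{computable} if this oracle is. Two interventions \emph{agree on} $S$ if their oracles give the same answers on $S$. We write $i|_S$ for the restriction of $i$ to $S$, and $i_{-S}$ for its restriction to $\chi\setminus S$, omitting braces for singletons. Valuations count as interventions, and $\alpha,\beta$ denote finite interventions.

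\subsection{Structural Equation Models}

\begin{definition}[Computable SEM]
A \emph{computable structural equation model} $M$ is given by an oracle machine $\phi$ that takes a variable $X$ as input and a valuation $v$ as oracle, and never queries $v(X)$. Its output, if there is one, is $f_X(v)$. A valuation $v$ \emph{satisfies $i(M)$ at $X$} if either $X\in i$ and $v(X)=i(X)$, or $X$ is free and $f_X(v)=v(X)$. It \emph{satisfies} $i(M)$ if it does so at every variable. A \emph{solution} of $i(M)$ is a computable valuation that satisfies it; we then write $i(M)\models v$.
\end{definition}

We assume no order on the variables, and $\phi$ need not halt. If it halts for every $X$ and every $v$, computable or not, we call $M$ \emph{everywhere defined}.

Halting computations make finitely many queries. So if $w$ satisfies $i(M)$ on a finite set $S$, then so does a finitely supported valuation, which can be chosen to agree with $w$ on any given finite set. We refer to this as \emph{truncation}.

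\begin{definition}[Horizon]
A \emph{horizon} for $M$ is an oracle machine $h$ with the following property. Whenever $i$ is computable and $i(M)\models v$, the computation $h^i(X)$ outputs, for each $X$, a finite set $S\subset\chi$ such that every valuation satisfying $i(M)$ on $S$ agrees with $v$ at $X$. Let $\M^*$ be the class of computable SEMs that have a horizon.
\end{definition}

By truncation it makes no difference whether ``every valuation'' is restricted to computable ones. A model in $\M^*$ has at most one solution under each computable intervention.

\subsection{Reversible Simulation Models}

\begin{definition}[Simulation]
A \emph{simulation} $\aT$ is a deterministic machine with a work tape and a variable tape. The variable tape has one square per variable, which is blank or holds an element of $\Sigma$. The machine may read these squares, but a nonblank square never changes. The run $i(\aT)$ starts with the values of $i$ on the variable tape. It has \emph{solution} $v$, written $i(\aT)\models v$, if each square $X$ eventually holds $v(X)$. If there is no solution, $\aT$ \emph{crashes} under $i$. We call $\aT$ \emph{total} if it has a solution under every computable intervention.
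\end{definition}

These are the simulations and interventions of \citet{II2019}. As there, two models of either kind are \emph{equivalent}, written $\simeq$, if they have the same solutions under every computable intervention.

We use two elementary facts. First, if square $X$ receives a value in $i(\aT)$, then the \emph{use of $X$ under $i$} is the finite set consisting of $X$ and all squares visited up to that moment. Any intervention that agrees with $i$ on this set produces the same value at $X$.

Second, every oracle machine $g$ \emph{induces} a simulation. Under $i$, this simulation writes $g^i(X)$ on each free $X$ for which that computation halts, and writes nothing else. It dovetails the computations and answers their queries from the variable tape, keeping a list of its own writes so as to report those squares as free.

\begin{definition}\label{conditions}
Let $i,j$ range over computable interventions. A simulation $\aT$ is
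\begin{itemize}
\item \emph{functional} if $i(\aT)\models v$ and $i\subseteq j\subseteq v$ imply $j(\aT)\models v$;
\item \emph{reversible} if $i(\aT)\models v$ whenever there are distinct variables $X,Y$, free in $i$, such that $v$ is the solution under both $i\cup v|_X$ and $i\cup v|_Y$;
\item \emph{closed} if $i(\aT)$ has a solution whenever some computable $v\supseteq i$ has $v_{-D}(\aT)\models v$ for every finite set $D$ of variables free in $i$.
\end{itemize}
Let $\T^*$ be the class of simulations with all three properties. We say \emph{finitely functional} and \emph{finitely reversible} when $i,j$ are restricted to finite interventions.
\end{definition}

Functionality is the composition axiom, and every total simulation is closed. The last two conditions are not redundant.

\begin{example}
Consider a program that solves the equations $X=Y$, $Y=X$, choosing $0$ when both variables are free, and writes $0$ elsewhere. It is total and functional but not reversible. Next consider a program that writes $0$ on $X_n$ once it has found $n$ intervened squares. It has a solution exactly when $\dom(i)$ is infinite. It is functional and reversible but not closed.
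\end{example}

\subsection{Relation to Existing Work}

Write $X\rightsquigarrow Y$, for $X\ne Y$, if two interventions that differ only in the value they assign to $X$ have solutions that differ at $Y$. A simulation is \emph{monotone} if there is a computable $t:\chi\to\mathbb N$ with $t(X)<t(Y)$ whenever $X\rightsquigarrow Y$. Let $\T$ be the class of total, functional, monotone simulations. Let $\M$ be the class of computable SEMs whose equations are defined on all computable valuations and, for some computable $t:\chi\to\mathbb N$, make each $X$ a function of the variables $Y$ with $t(Y)<t(X)$.

Thm.~1 of \citet{II2019} states that each member of $\M$ is equivalent to a member of $\T$, and conversely. Those authors also observe that the converse breaks down once crashes are allowed. Their later probabilistic equivalence \citep[Thm.~18]{II2020} concerns models whose variables are well-ordered by dependence. \citet{Wang} compile structural causal models into a typed probabilistic language, and leave open which fragment of that language is obtained.

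For finitely many variables, the role of composition and reversibility is known. They yield a complete logic for uniquely solvable models \citep{GP,Halpern}. Moreover, any finite table of interventional outcomes that covers all interventions and satisfies Halpern's axioms comes from an SEM \citep[Thm.~3.4]{PH}; see also \citet{II2023}. From this literature we take the induction in Lem.~\ref{glue}, and the idea of recovering the equation for $X$ by fixing all other variables, which Ibeling and Icard also use. The finite argument does not reach an open universe by itself. Reversibility frees only finitely many variables, and equations such as $X_n=X_{n+1}$ have several solutions without having any cycle \citep{PH}.

\subsection{The Equivalence of Reversible Simulations and SEMs with Horizons}

\begin{theorem}\label{main}
\leavevmode
\begin{enumerate}
\item[(a)] A simulation is equivalent to some computable SEM if and only if it belongs to $\T^*$.
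\item[(b)] A computable SEM is equivalent to some simulation if and only if it belongs to $\M^*$.
\item[(c)] A total simulation belongs to $\T^*$ if and only if it is finitely functional and finitely reversible.
\end{enumerate}
In particular, each member of $\M^*$ is equivalent to a member of $\T^*$, and conversely.
\end{theorem}

The proof uses two lemmas. The first frees finitely many variables, and the second passes to infinitely many.

\begin{lemma}\label{glue}
Let $\aT$ be reversible, let $p$ be a computable intervention with $p(\aT)\models v$, and let $D\subseteq\dom(p)$ be finite. If $p_{-X}(\aT)\models v$ for every $X\in D$, then $p_{-D}(\aT)\models v$. If $p$ is finite, finite reversibility suffices.
\end{lemma}
\begin{proof}
Induct on $|D|$. The cases $|D|\le1$ are the hypotheses. Otherwise choose distinct $X,Y\in D$. By induction $v$ is the solution under $p_{-D}\cup v|_X$ and under $p_{-D}\cup v|_Y$, so reversibility applies.
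\end{proof}

\begin{lemma}\label{limit}
Suppose $\aT$ has a solution $s(\alpha)$ under every finite $\alpha$, and is finitely functional and finitely reversible. Let $i$ be any intervention with $i(\aT)\models u$, and let $v\supseteq i$ be any valuation. Suppose that for each finite set $D$ of variables free in $i$ there are arbitrarily large $n$ with
\[
s\bigl(v|_{V_n\setminus\{X\}}\bigr)(X)=v(X)\qquad\text{for all }X\in D .
\]
Then $v=u$.
\end{lemma}
\begin{proof}
Fix a variable $Z$. Let $U$ be its use under $i$, and let $D$ be the set of free variables in $U$. Choose $n$ as in the hypothesis with $U\subseteq V_n$, and put $p=v|_{V_n}$.

For $X\in D$ the valuation $s(p_{-X})$ extends $p$, so it equals $s(p)$ by finite functionality. Lem.~\ref{glue} gives $s(p_{-D})=s(p)$. Since $p_{-D}$ agrees with $i$ on $U$, and $Z\in\dom(p)$, we get $u(Z)=s(p_{-D})(Z)=s(p)(Z)=v(Z)$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{main}]
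(a) Suppose $\aT\simeq M$. A solution $v$ of $i(M)$ is a solution of $j(M)$ whenever $i\subseteq j\subseteq v$, so $\aT$ is functional. Each variable free in $i$ is free in at least one of $i\cup v|_X$ and $i\cup v|_Y$. A common solution of these two therefore solves $i(M)$, so $\aT$ is reversible. Taking singletons for $D$ in the definition of closedness gives $f_X(v)=v(X)$ for each free $X$, so $\aT$ is closed.

For the converse, define a computable SEM $M_\aT$ by
\[
f_X(v)=\text{the value that the run $v_{-X}(\aT)$ writes on $X$, if any.}
\]
Thus $f_X(v)=v(X)$ if and only if $v_{-X}(\aT)\models v$. Let $\aT\in\T^*$ and let $i$ be computable. If $i(\aT)\models v$, then $v$ is computable, and functionality gives $v_{-X}(\aT)\models v$ for each free $X$. Hence $i(M_\aT)\models v$.

Now suppose $i(M_\aT)\models v$. By Lem.~\ref{glue} with $p=v$, we have $v_{-D}(\aT)\models v$ for every finite set $D$ of free variables. By closedness $i(\aT)$ has a solution $u$. Given $Z$, let $D$ be the set of free variables in the use of $Z$ under $i$. Then $v_{-D}$ agrees with $i$ on that use, so $u(Z)=v(Z)$. Hence $i(\aT)\models v$.

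\medskip
(b) Suppose $M\simeq\aT$, and let $h^i(X)$ run $i(\aT)$ and return the use of $X$. Let $i$ be computable with $i(M)\models v$. Then $i(\aT)\models v$, so $h^i(X)$ returns a finite set $S\ni X$. Let $w$ satisfy $i(M)$ on $S$. By truncation we may assume that $w$ is computable. Put
\[
j=i|_S\cup w_{-S}.
\]
Then $j$ is computable and $j(M)\models w$, so $j(\aT)\models w$. But $j$ agrees with $i$ on $S$, so $w(X)=v(X)$. Thus $h$ is a horizon.

Conversely, let $h$ be a horizon for $M$. Define a partial function $u^i$ as follows. If $X\in i$, put $u^i(X)=i(X)$. Otherwise compute $S=h^i(X)$, and search by dovetailing for a finitely supported $w$ that satisfies $i(M)$ on $S$. Put $u^i(X)=w(X)$ for the first $w$ found.

Let $g^i(X)$ compute $u^i(X)$ and then run $\phi$ on $X$, answering its queries with $u^i$. If $\phi$ returns $u^i(X)$, then $g^i(X)$ outputs that value, and otherwise it diverges. Let $\aT$ be the simulation induced by $g$, and let $i$ be computable.

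If $i(M)\models v$, then each search succeeds by truncation of $v$, and $u^i=v$ because $h$ is a horizon. All the checks succeed, so $i(\aT)\models v$. If instead $i(\aT)\models v$, then $u^i$ is total and equals $v$. The checks show that $f_X(v)=v(X)$ for every free $X$, so $i(M)\models v$.

\medskip
(c) One direction is immediate. Let $\aT$ be total, finitely functional and finitely reversible, with solutions $s(\alpha)$. By (a) it is enough to show $\aT\simeq M_\aT$. Fix a computable $i$, and let $u$ be the solution of $i(\aT)$.

We first show $i(M_\aT)\models u$. Let $X$ be free in $i$. Since $u_{-X}$ is computable and $\aT$ is total, $X$ has a use $U$ under $u_{-X}$. Let $V$ be the union of the uses under $i$ of the members of $U$. Put
\[
\alpha=i|_V,\qquad \beta=\alpha\cup u|_{U\setminus\{X\}} .
\]
Then $s(\alpha)$ agrees with $u$ on $U$. Hence $\alpha\subseteq\beta\subseteq s(\alpha)$, and so $s(\beta)=s(\alpha)$. As $\beta$ agrees with $u_{-X}$ on $U$, we obtain $f_X(u)=s(\beta)(X)=s(\alpha)(X)=u(X)$.

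Now let $v$ satisfy $i(M_\aT)$, and let $X$ be free. Once $V_n$ contains the use of $X$ under $v_{-X}$, we have $s(v|_{V_n\setminus\{X\}})(X)=f_X(v)=v(X)$. Lem.~\ref{limit} gives $v=u$.
\end{proof}

Thm.~\ref{main} implies that any two equivalent models of the two kinds lie in $\M^*$ and $\T^*$. In particular $\M\subseteq\M^*$ and $\T\subseteq\T^*$. The next corollary shows how little of monotonicity is needed for the second inclusion.

\begin{corollary}
A total, finitely functional simulation in which no two variables influence each other is equivalent to a computable SEM.
\end{corollary}
\begin{proof}
We check finite reversibility. Suppose $s(\alpha\cup v|_X)=s(\alpha\cup v|_Y)=v$ with $X,Y$ distinct and free in $\alpha$, and let $u=s(\alpha)$. By symmetry assume that $Y$ does not influence $X$. Since $s(\alpha\cup u|_Y)=u$, it follows that $u(X)=v(X)$. Then $u=s(\alpha\cup u|_X)=s(\alpha\cup v|_X)=v$.
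\end{proof}

The class $\T^*$ also contains all programs of a familiar syntactic form. Call a simulation a \emph{sampling program} if it accesses the variable tape only through an instruction $\mathtt{put}(X,x)$, which writes $x$ on $X$ if that square is blank and then returns the content of the square.

\begin{proposition}
Every sampling program belongs to $\T^*$.
\end{proposition}
\begin{proof}
Let $R_v$ be the run in which each call $\mathtt{put}(Y,\cdot)$ is answered by $v(Y)$. Define $M$ by letting $f_X(v)$ be the value proposed in the first call on $X$ in $R_v$. This computation does not query $v(X)$.

If $i(\aT)\models v$, then the run $i(\aT)$ is $R_v$, so $f_X(v)=v(X)$ for each free $X$. If $i(M)\models v$, then induction on steps shows that the run $i(\aT)$ is $R_v$. This run reaches a call on each free $X$ and writes $v(X)$ there. So $\aT\simeq M$, and Thm.~\ref{main}(a) applies.
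\end{proof}

For example, a sampling program may first put $Z$, and then copy $X$ to $Y$ if $Z=0$ and $Y$ to $X$ if $Z=1$. Here $X\rightsquigarrow Y\rightsquigarrow X$, so the program is not equivalent to any member of $\T$ or $\M$. Dependence of this contingent kind was studied by \citet{Milch}.

\subsection{Horizons and Unique Solvability}

Over a finite alphabet, a horizon can often be obtained from a condition that involves no further algorithm. Say that $i(M)$ \emph{refutes} a valuation $w$ at $X$ if either $X\in i$ and $w(X)\ne i(X)$, or $X$ is free and $f_X(w)$ is defined and differs from $w(X)$. When $M$ is everywhere defined, the unrefuted valuations are exactly those that satisfy $i(M)$. The following lemma is the classical compactness argument that computes the only member of an effectively closed set.

\begin{lemma}\label{search}
Let $\Sigma$ be finite. There is a procedure, with input $X$ and oracle $i$, that behaves as follows whenever $i(M)$ leaves exactly one valuation $v$ unrefuted. It returns $v(X)$, together with a finite set $S$ such that every valuation not refuted on $S$ agrees with $v$ at $X$.
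\end{lemma}
\begin{proof}
Search for $n$ and $x$ such that $X\in V_n$ and every $p:V_n\to\Sigma$ with $p(X)\ne x$ is refuted at a variable of $V_n$. Here we allow only computations of $\phi$ that take at most $n$ steps and query only $V_n$, so the condition is decidable from $i$. On success return $x$ and $S=V_n$.

The valuations that differ from $v$ at $X$ form a compact set, and each of them has a refutation that involves finitely many of its values. Finitely many such refutations cover the set, so the search halts. The value found is $v(X)$, because $v$ is unrefuted.
\end{proof}

\begin{theorem}\label{finite}
Let $\Sigma$ be finite and let $M$ be a computable SEM. Suppose that for every computable $i$, any solution of $i(M)$ is the only valuation that $i(M)$ does not refute. Then $M$ is equivalent to a simulation. If $M$ is everywhere defined, the converse holds as well.
\end{theorem}
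\begin{proof}
The sets $S$ of Lem.~\ref{search} form a horizon, so Thm.~\ref{main}(b) applies. Conversely, if $M$ has a horizon and $i(M)\models v$, then every valuation that satisfies $i(M)$ agrees with $v$ at every variable.
\end{proof}

If we admit noncomputable interventions and valuations, both sides of the equivalence take a particularly simple form.

\begin{corollary}\label{clean}
Let $\Sigma$ be finite. The following two classes determine the same maps from arbitrary interventions to valuations:
\begin{enumerate}
\item[(i)] everywhere-defined computable SEMs in which exactly one valuation satisfies the equations under each intervention;
\item[(ii)] finitely functional, finitely reversible simulations that have a solution under each intervention.
\end{enumerate}
\end{corollary}
\begin{proof}
Given $M$ as in (i), the procedure of Lem.~\ref{search} induces a simulation that produces the satisfying valuation. It has the two properties by the first paragraph of the proof of Thm.~\ref{main}(a). Given $\aT$ as in (ii), the model $M_\aT$ is everywhere defined, and the proof of Thm.~\ref{main}(c) applies to arbitrary $i$ and $v$.
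\end{proof}

\begin{example}
Thm.~\ref{finite} fails for $\Sigma=\mathbb N$. Let $X_n=X_{n+1}+1$ if $X_{n+1}>0$, and $X_n=0$ otherwise. Each variable is determined by the next intervened variable, if there is one. A tail of free variables must be zero, since positive integers cannot decrease forever. So each computable intervention has exactly one satisfying valuation, and that valuation is computable. But under the empty intervention, any finite set of the equations is satisfied by some valuation $(n,n-1,\dots,1,0,0,\dots)$ with $n>0$. Hence there is no horizon.
\end{example}

Thm.~\ref{finite} also refers to noncomputable valuations, although these never count as solutions. We now show that this cannot be avoided.

\begin{theorem}\label{counter}
There is an everywhere-defined computable SEM over $\Sigma=\{0,1\}$ such that
\begin{enumerate}
\item[(a)] its dependency graph is acyclic, and each variable has finitely many parents;
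\item[(b)] it has exactly one solution under every computable intervention; and
\item[(c)] it is not equivalent to any simulation.
\end{enumerate}
\end{theorem}

The idea is to place the variables on a tree that has infinite paths but no computable ones. Each path will give a second satisfying valuation, which is not a solution. The difficulty lies in (b), because an intervention may fix an arbitrary part of every level of the tree. The equations look two levels ahead in order to control this.

\begin{proof}
\emph{The tree.} We use a standard construction from algorithmic randomness \citep[see][]{DH}. Let $\psi_0,\psi_1,\dots$ list the partial computable functions from $\mathbb N$ to binary strings. Call a string of length $n$ \emph{guessed} if it equals $\psi_e(n)$ for some $e\le n-3$. Let $K$ be the set of strings $\sigma$ such that no prefix of $\sigma$ is found to be guessed within $|\sigma|$ steps. This is a decidable tree, and its infinite paths are the sequences with no guessed prefix.

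The sequences with a guessed prefix have measure at most $\sum_{n\ge3}(n-2)2^{-n}=1/2$, so $K$ has a path. By construction:
\begin{quote}
$(\dagger)$ If $(\pi_n)$ is a computable sequence of strings with $|\pi_n|=n$, and $x$ is a path of $K$, then $\pi_n=x|_n$ for only finitely many $n$.
\end{quote}
In particular, no path of $K$ is computable.

\emph{The equations.} Identify $\chi$ with $K$. For a valuation $v$, let $v_n$ be the set of nodes of length $n$ that have value $1$. For a node $\sigma$ of length $n$, define
\[
f_\sigma(v)=1\iff
\begin{array}{l}
v_{n+1}=\{\tau\}\text{ for some child $\tau$ of $\sigma$,}\\
\text{and some child of $\tau$ belongs to }v_{n+2}.
\end{array}
\]
Each equation reads only the next two levels, which gives (a).

Under the empty intervention the zero valuation is a solution. For any path $x$, the valuation with $v_n=\{x|_n\}$ for all $n$ also satisfies every equation. So there is no horizon, and (c) follows from Thm.~\ref{main}(b).

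\emph{Following a disagreement.} Fix a computable $i$, and let $P_n$ be the set of nodes of length $n$ that $i$ fixes to $1$. Suppose $v$ and $w$ both satisfy $i(M)$, and that $v(\sigma)=1$ and $w(\sigma)=0$, where $|\sigma|=n$. We claim that $\sigma$ has a child $\tau$ for which one of the following holds:
\begin{enumerate}
\item[(A)] $P_{n+1}=\varnothing$, $v(\tau)=1$ and $w(\tau)=0$;
\item[(B)] $P_{n+1}=\{\tau\}$, and $\tau$ has a child $\rho$ with $v(\rho)=1$ and $w(\rho)=0$.
\end{enumerate}
The node $\sigma$ is free, so $f_\sigma(v)=1$ and $f_\sigma(w)=0$. Thus $v_{n+1}=\{\tau\}$ for a child $\tau$ of $\sigma$, and $v(\rho)=1$ for a child $\rho$ of $\tau$. Also $P_{n+1}\subseteq v_{n+1}=\{\tau\}$.

Observe that $w$ cannot give the value $1$ both to $\tau$ and to a child of $\tau$. If it did, then $f_{\tau'}(w)=0$ for every other node $\tau'$ of length $n+1$, because $w_{n+2}$ would contain a node that is not a child of $\tau'$. None of these nodes $\tau'$ is fixed to $1$. Hence $w_{n+1}=\{\tau\}$ and $f_\sigma(w)=1$, a contradiction.

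If $P_{n+1}=\{\tau\}$, then $w(\tau)=1$, so $w(\rho)=0$ by the observation, and (B) holds. If $P_{n+1}=\varnothing$, then $w(\tau)=1$ would require $f_\tau(w)=1$, and hence a child of $\tau$ with value $1$ in $w$. So $w(\tau)=0$, and (A) holds. This proves the claim.

Iterate the claim from $\tau$ in case (A) and from the leftmost suitable $\rho$ in case (B). This produces a path $x$ through $\sigma$ that is computable from $v$ and $w$. Moreover, every $m>|\sigma|$ satisfies
\begin{equation}\label{levels}
P_m=\varnothing,\quad\text{or}\quad P_m=\{x|_m\},\quad\text{or}\quad P_{m-1}=\{x|_{m-1}\}.
\end{equation}

\emph{Uniqueness.} Two distinct solutions of $i(M)$ would yield a computable path, contradicting $(\dagger)$.

\emph{Existence.} Suppose first that $P_m=\varnothing$ for all $m\ge N$. Give the value $0$ to all nodes of length at least $N$, and evaluate levels $N-1,\dots,0$ in turn. The result is a finitely supported solution.

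Suppose instead that $P_m\neq\varnothing$ for infinitely many $m$. For each $N$ we can satisfy $i(M)$ on levels $0,\dots,N$, by assigning the deeper levels arbitrarily and evaluating toward the root. By compactness some valuation satisfies $i(M)$. If two did, then \eqref{levels} would give a path $x$ with $P_m=\{x|_m\}$ for infinitely many $m$. This contradicts $(\dagger)$, applied to the sequence in which $\pi_m$ is the element of $P_m$ when $P_m$ is a singleton and $0^m$ otherwise. So exactly one valuation satisfies $i(M)$, and it is computable by Lem.~\ref{search}. This proves (b).
\end{proof}

This model has the computable time map $t(\sigma)=-|\sigma|$. So the original equivalence does not extend from times in $\mathbb N$ to times in $\mathbb Z$, even if unique solvability is added as a hypothesis.

\subsection{Probabilistic Simulations}

A \emph{probabilistic simulation} has an additional read-only tape $r$ of independent fair bits. Fixing $r$ gives a simulation $\aT_r$ with an oracle, and Lems.~\ref{glue} and \ref{limit} apply to it unchanged.

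Totality is often too much to ask of such a program. One that samples until its first success, for instance, never finishes if all its trials are set to fail. We therefore assume only that solutions exist almost surely under finite interventions. Without further assumptions the equations need not be computable (Ex.~\ref{parity} below). We can still obtain measurable, everywhere-defined equations, as in the usual notion of a structural causal model \citep[cf.][]{Bongers}.

\begin{theorem}\label{prob}
Let $\Sigma$ be finite. Let $\aT$ be a probabilistic simulation such that, for each finite $\alpha$, the run $\alpha(\aT_r)$ has a solution $s_r(\alpha)$ for almost all $r$. The following are equivalent.
\begin{enumerate}
\item[(i)] For almost all $r$, $\aT_r$ is finitely functional and finitely reversible.
\item[(ii)] There are Borel functions $f_X(v,r)$, defined for all $v$ and $r$ and independent of $v(X)$, with the following property. For almost all $r$ and every finite $\alpha$, $s_r(\alpha)$ is the only valuation $v\supseteq\alpha$ such that $v(X)=f_X(v,r)$ for all $X\notin\alpha$.
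\end{enumerate}
\end{theorem}
\begin{proof}
That (ii) implies (i) follows as in Thm.~\ref{main}(a). Assume (i). There are only countably many finite interventions. So the set $R$ of those $r$ for which all $s_r(\alpha)$ exist and both properties hold is Borel and has measure one. On $R$ each map $r\mapsto s_r(\alpha)$ is continuous. Outside $R$ put $f_X=0$. We now fix $r\in R$ and drop it from the notation.

Let $G$ be the countable set of valuations that differ from some $s(\alpha)$ at only finitely many variables. A fixed enumeration of the finite interventions and the finite modifications lists $G$ as $g_0,g_1,\dots$, possibly with repetitions. Define points $a_n\in\Sigma^{\chi\times\mathbb N}$ by
\[
a_n(X,k)=s\bigl(g_k|_{V_n\setminus\{X\}}\bigr)(X).
\]
This space is compact. Order $\chi\times\mathbb N$ in type $\omega$, and let $b$ be the lexicographically least cluster point of the sequence $(a_n)$. Put
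\[
f_X(v)=\begin{cases} b(X,k) & \text{if } v=g_k,\\ s(\varnothing)(X) & \text{if } v\notin G.\end{cases}
\]
If $g_k$ and $g_l$ agree outside $X$, then $a_n(X,k)=a_n(X,l)$ for all $n$, so $b(X,k)=b(X,l)$. Also $G$ is closed under finite modifications. Hence $f_X$ is well defined and independent of $v(X)$.

Each $g_k$ and each $a_n$ is Borel in $r$. So is $b$, since each of its successive coordinates is the least value for which the resulting initial segment occurs in infinitely many $a_n$. Therefore $f_X$ is Borel in $(v,r)$.

Fix a finite $\alpha$. Choose $k$ with $g_k=s(\alpha)$, and let $X\notin\alpha$. Whenever $\dom(\alpha)\subseteq V_n$, finite functionality gives $a_n(X,k)=g_k(X)$. So $b(X,k)=g_k(X)$, and $s(\alpha)$ satisfies the equations.

Conversely, let $v\supseteq\alpha$ satisfy the equations for all $X\notin\alpha$. If $v\notin G$, then $v$ agrees with $s(\varnothing)$ outside $\dom(\alpha)$, which puts $v$ in $G$ after all. So $v=g_k$ for some $k$. Let $D$ be a finite set of free variables. Since $b$ is a cluster point, there are arbitrarily large $n$ with $a_n(X,k)=b(X,k)=v(X)$ for all $X\in D$. Lem.~\ref{limit} gives $v=s(\alpha)$.
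\end{proof}

The program and the equations in (ii) share the noise $r$, so they agree on the joint distribution of all counterfactuals with finite antecedents.

In the other direction, consider everywhere-defined computable equations with noise over a finite alphabet. If they almost surely have a unique satisfying valuation under each finite intervention, then Lem.~\ref{search}, with $r$ as a second oracle, gives a probabilistic simulation that produces it. For a process with an infinite past, this search is a form of coupling from the past \citep{PW}.

\begin{example}\label{parity}
The equations in Thm.~\ref{prob} cannot always be taken continuous, even when $r$ is ignored. Let $\Sigma=\{0,1\}$. For each free $X_n$, let $\aT$ search for the next free variable $X_m$ and write on $X_n$ the parity of the values fixed strictly between them.

Under a finite $\alpha$, the solution is the unique finitely supported $v\supseteq\alpha$ such that $v(X_n)\equiv\sum_{k>n}v(X_k) \pmod 2$ for all free $X_n$. Indeed, these equations say that the tail sum starting at each free variable is even, which is what the program arranges. So $\aT$ is finitely functional and finitely reversible.

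Now $s(\varnothing)$ is zero. Fixing $X_1,\dots,X_{N-1}$ to $0$ and $X_N$ to $1$ gives the solution that is $1$ exactly at $X_0$ and $X_N$. Letting $N\to\infty$, we see that any equation for $X_0$ is discontinuous at the zero valuation. Thus no computable SEM agrees with $\aT$ even on finite interventions, and totality in Thm.~\ref{main}(c) cannot be weakened to the existence of solutions under finite interventions.
\end{example}

\section{The Conditional Logic of Models that May Crash}

By Thm.~\ref{main}, the classes $\M^*$ and $\T^*$ validate the same conditionals. We now axiomatize them, taking $\Sigma=\{0,1\}$.

\subsection{Syntax and Semantics}

We use the language $\Lang$ of \citet{II2019}. Its formulas are Boolean combinations of conditionals $[\alpha]\gamma$. Here $\alpha$ is a conjunction of literals in distinct variables, which we identify with a finite intervention, and $\gamma$ is a propositional formula over $\chi$.

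Following \citet{Halpern} and \citet{II2018}, $[\alpha]\gamma$ is true if every solution under $\alpha$ satisfies $\gamma$. We write $\dia{\alpha}\gamma$ for $\neg[\alpha]\neg\gamma$. Thus $[\alpha]\bot$ says that the model crashes under $\alpha$. In total models the two modalities coincide.

\subsection{Axiomatizations}

Let $\mathsf{AX}_0$ consist of propositional logic, the rule that infers $[\alpha]\gamma\to[\alpha]\gamma'$ from a tautology $\gamma\to\gamma'$, and the schemata
\begin{align*}
\mathsf{R}.&\quad [\alpha]\alpha\\
\mathsf{K}.&\quad [\alpha](\gamma\to\gamma')\to([\alpha]\gamma\to[\alpha]\gamma')\\
\mathsf{F}.&\quad \dia{\alpha}\gamma\to[\alpha]\gamma\\
\mathsf{C}.&\quad \dia{\alpha}(\beta\wedge\gamma)\to\dia{\alpha\wedge\beta}\gamma .
\end{align*}
In $\mathsf C$, $\beta$ is an intervention consistent with $\alpha$. We consider two further schemata:
\begin{align*}
\mathsf{Rev}.&\quad \bigl(\dia{\alpha\wedge\ell}\ell'\wedge\dia{\alpha\wedge\ell'}\ell\bigr)\to\dia{\alpha}(\ell\wedge\ell')\\
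\mathsf{Rec}.&\quad \neg\bigwedge_{m=1}^{k}\bigl(\dia{\alpha_m\wedge Y_m}\ell_{m+1}\wedge\dia{\alpha_m\wedge\neg Y_m}\neg\ell_{m+1}\bigr).
\end{align*}
In $\mathsf{Rev}$, $\ell$ and $\ell'$ are literals in two distinct variables that are free in $\alpha$. In $\mathsf{Rec}$, $k\ge2$, the variables $Y_1,\dots,Y_k$ are distinct, $Y_m$ is free in $\alpha_m$, $\ell_m$ is a $Y_m$-literal, and $\ell_{k+1}=\ell_1$.

\begin{theorem}\label{complete}
\leavevmode
\begin{enumerate}
\item[(a)] $\mathsf{AX}_0+\mathsf{Rev}$ is sound and complete for $\T^*$, and hence for $\M^*$.
\item[(b)] $\mathsf{AX}_0+\mathsf{Rec}$ is sound and complete for the functional, monotone simulations, total or not.
\end{enumerate}
\end{theorem}
\begin{proof}
Axiom $\mathsf F$ is sound by determinism, $\mathsf C$ by functionality, and $\mathsf{Rec}$ by monotonicity. The two solutions in the antecedent of $\mathsf{Rev}$ both extend $\alpha\wedge\ell\wedge\ell'$. They coincide by functionality, and reversibility gives the consequent. The rest of soundness is routine.

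For completeness, let $\varphi$ be consistent and let $V$ be its set of variables. Extend $\varphi$ to a maximal consistent set $\Gamma$ of formulas over $V$, and let $\alpha$ be an intervention on $V$. By the modal axioms and $\mathsf F$, either $[\alpha]\bot\in\Gamma$, or $\dia{\alpha}w\in\Gamma$ for exactly one assignment $w:V\to\Sigma$. In the second case put $\theta(\alpha)=w$. Then $w\supseteq\alpha$ by $\mathsf R$, and $[\alpha]\gamma\in\Gamma$ if and only if $w$ satisfies $\gamma$. By $\mathsf C$,
\begin{equation}\label{tableC}
\theta(\alpha)=w\ \text{ and }\ \alpha\subseteq\beta\subseteq w\quad\text{imply}\quad\theta(\beta)=w .
\end{equation}
In case (a) we also have, for $\ell,\ell'$ as in $\mathsf{Rev}$,
\begin{equation}\label{tableRev}
\theta(\alpha\wedge\ell)=\theta(\alpha\wedge\ell')=w\quad\text{implies}\quad\theta(\alpha)=w .
\end{equation}
Indeed, $\mathsf{Rev}$ shows that $\theta(\alpha)$ is defined and satisfies $\ell$, and then \eqref{tableC} shows that it equals $w$.

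Let $\aT_\theta$ read the squares in $V$ to obtain $i|_V$. If $\theta(i|_V)$ is undefined, it writes nothing. Otherwise it writes $\theta(i|_V)$ on $V$, and $0$ on the other free squares. So if $i$ leaves at least one variable free, then $i(\aT_\theta)\models v$ holds exactly when
\begin{equation}\label{run}
v\supseteq i,\qquad v|_V=\theta(i|_V),\qquad v(X)=0\text{ for all free }X\notin V .
\end{equation}
Hence $\aT_\theta$ satisfies $\varphi$, and it is functional by \eqref{tableC}.

In case (a), suppose $v$ is the solution under both $i\cup v|_X$ and $i\cup v|_Y$, with $X,Y$ distinct and free in $i$. Condition \eqref{run} applies to both interventions. If $X$ or $Y$ lies outside $V$, then one of the two agrees with $i$ on $V$, so $\theta(i|_V)=v|_V$. If both lie in $V$, the same follows from \eqref{tableRev}. Every variable free in $i$ is free in one of the two, so \eqref{run} holds for $i$. Thus $\aT_\theta$ is reversible.

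For closedness we may assume that $i$ leaves some variable free. Choose a nonempty finite set $D$ of free variables that includes all the free variables in $V$. Then $v_{-D}$ agrees with $i$ on $V$, so $\theta(i|_V)$ is defined and $i(\aT_\theta)$ has a solution.

In case (b), condition \eqref{run} shows that $X\rightsquigarrow Y$ can hold only if $X,Y\in V$ and $\Gamma$ contains a witness of the form appearing in $\mathsf{Rec}$. So $\rightsquigarrow$ is a finite acyclic relation, and $\aT_\theta$ is monotone.
\end{proof}

\subsection{Complexity}

\begin{proposition}
Satisfiability of $\Lang$ over $\M^*$, or equivalently over $\T^*$, is $\mathsf{NP}$-complete.
\end{proposition}
\begin{proof}
Hardness holds because a propositional formula $\gamma$ is satisfiable if and only if $\dia{\top}\gamma$ is.

For membership, let $V$ be the set of variables of $\varphi$. A certificate assigns to each antecedent $\alpha$ of $\varphi$ either a crash or an assignment $w_\alpha\supseteq\alpha$ on $V$, in such a way that $\varphi$ comes out true. For each $w$ that occurs, put
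\[
e_w=\bigcap\{\alpha: w_\alpha=w\},\qquad I_w=\{\beta: e_w\subseteq\beta\subseteq w\}.
\]
We require that the sets $I_w$ be pairwise disjoint and contain no crashing antecedent. This can be checked in polynomial time, since $I_w$ meets $I_{w'}$ exactly when $e_w\subseteq w'$ and $e_{w'}\subseteq w$.

Given a certificate, put $\theta(\beta)=w$ for $\beta\in I_w$, and leave $\theta$ undefined elsewhere. This table satisfies \eqref{tableC} and \eqref{tableRev}, so $\aT_\theta$ belongs to $\T^*$ and satisfies $\varphi$.

Conversely, let $M\in\M^*$ satisfy $\varphi$, and let $w_\alpha$ be the restriction to $V$ of the solution under $\alpha$, when there is one. All antecedents with $w_\alpha=w$ have the same solution, since each of their solutions also solves $w(M)$. This solution satisfies every equation outside $\dom(e_w)$, so it is the solution under every $\beta\in I_w$. Both requirements follow.
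\end{proof}

\subsection{Relation to Existing Work}

Thm.~\ref{complete}(b) addresses the question in \citet[\S3.4]{II2019}, where we take their wider class to be $\T$ with the totality requirement dropped. The axioms themselves are versions of those of \citet{GP} and \citet{Halpern}. Adding the schema $\dia{\alpha}\top$ makes the table $\theta$ total, and recovers the known logics of uniquely solvable and of recursive models. \citet{HP} axiomatize generalized SEMs, which specify the outcomes of interventions directly and need not come from equations or from programs.

\section{Conclusion}

We have determined exactly when computable equations and programs over infinitely many variables describe the same causal model. The temporal order of the earlier equivalence can be dispensed with. On the side of programs it is replaced by reversibility, together with a limit condition when crashes are possible. On the side of equations it is replaced by a horizon, and Thm.~\ref{counter} shows that unique solvability cannot take the horizon's place.

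Thm.~\ref{prob} assumes that composition and reversibility hold for almost every setting of the random tape. A program may violate them and still have the same interventional distributions as some structural causal model. We leave open the characterization of these programs in an open universe.

\end{document}
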